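# How rough may the regulariser be? A sharp convergence theorem for the non-convex linearised Bregman iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benning, Betcke, Ehrhardt and Schönlieb proved that the linearised Bregman iteration converges for a non-convex energy $E$ and a convex regulariser $R$ under two hypotheses: a surrogate built from $E$, $R$ and $R^*$ has the Kurdyka–Łojasiewicz property, and $R$ has locally bounded subgradients. We remove both hypotheses for semi-algebraic and analytic energies. It suffices that $R$ has a polyhedral domain on which it is Hölder continuous with an exponent close enough to one. The iterates then have finite length and converge to a critical point of the constrained problem, at a polynomial rate whose exponent does not depend on $R$. This covers every finite convex regulariser, with or without polyhedral constraints and entropy terms. The result is sharp on the Hölder scale: for every $\beta<1$ we construct a semi-algebraic energy and a $\beta$-Hölder regulariser on a polyhedral cone whose iterates accumulate on a whole circle.

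## 1 Introduction

The linearised Bregman iteration [20] minimises an energy $E$ along a path shaped by a convex regulariser $R$. Benning, Betcke, Ehrhardt and Schönlieb [3] extended it to non-convex energies. Their main theorem gives finite length and convergence to a critical point if $R$ has locally bounded subgradients and the surrogate

$$F(x,y)=E(x)+R(x)+R^*(y)-\langle x,y\rangle$$

is a Kurdyka–Łojasiewicz (KL) function. In [3, Section 4.1] they ask whether convergence survives when the dual iterates are unbounded, and whether the limit is then critical for $E+\chi_{\operatorname{dom}R}$.

Related non-convex results also rely on smoothness or KL-type structure of the regulariser. Zhang, Zhang and Yang [21] relax the smoothness of $E$, but keep bounded subgradients and a KL hypothesis. The analysis of the Bregman proximal gradient method in [5] needs a kernel with full domain and locally Lipschitz gradient. Results for difference-of-convex methods need a component with Lipschitz gradient [17] or the KL property of a primal-dual function [2].

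Convergence to boundary points has been obtained more recently. Chen and So [7] treat the Shannon entropy. Chen, Fan and So [6] treat smooth separable kernels whose reciprocal second derivative is subanalytic. Anagnostides, Panageas, Patris and Sandholm [1] treat analytic energies in continuous time when $R$ is the characteristic function of a polytope, and give a counterexample with a $C^\infty$ energy. Bolte and Pauwels [4] show that an irregular kernel can prevent convergence of mirror descent.

Our main contributions are two complementary theorems.

* **Convergence (Theorem 4.5).** Let $E$ be semi-algebraic or analytic, and let $\operatorname{dom}R$ be a polyhedron. If $R$ is Hölder continuous with an exponent close enough to one, both questions of [3] have a positive answer. No smoothness, separability, definability or KL property is asked of $R$. The rate exponent is independent of $R$, and one length bound serves all regularisers with a given Hölder constant.
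* **Sharpness (Theorem 5.1).** No fixed Hölder exponent below one works for all semi-algebraic energies.

To our knowledge, the first result is not in the literature even for finite $R$. It does not formally contain the theorem of [3], since $F$ can be a KL function for other energies. It does contain the semi-algebraic setting through which that hypothesis is verified in [3].

The proof borrows several ideas. Differentiation along definable curves comes from [13, 14]. Cutting a discrete trajectory according to its distance from strata is used for the subgradient method in [8, 16]. Estimate (4.5) below is an analogue of the strict Thom condition of [15]. Length bounds that are uniform in the initial point are known for gradient flows and gradient descent [12, 13]. The new ingredient is Proposition 4.3, which lets cyclic monotonicity replace the KL inequality.

Section 2 explains why the surrogate cannot be used, and Section 3 fixes the setting. Section 4 proves convergence, Section 5 gives the counterexample, and Section 6 concludes. The o-minimal tools are collected in the appendix.

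## 2 Motivation

The surrogate can fail to be a KL function for the simplest energy. On $\mathbb R$, let

$$E(x)=\tfrac12x^2,\qquad R(x)=\sum_{j\ge1}2^{-j}|x-2^{-j}|.$$

At $x_j=2^{-j}$ we have $\partial R(x_j)=[a_j,a_j+2x_j]$ with $a_j\to-1$. For $y_j=a_j+x_j$ this gives $0\in\partial F(x_j,y_j)$ and $F(x_j,y_j)=x_j^2/2$. These critical points tend to $(0,-1)$, and their values decrease to $F(0,-1)=0$. Hence the KL inequality fails at $(0,-1)$.

The assumption of bounded subgradients is restrictive as well. It excludes non-negativity constraints, simplex constraints and entropies.

We therefore count iterations instead. Suppose that $T$ iterates have energy between $\ell+\varepsilon/2$ and $\ell+\varepsilon$. By sufficient decrease they travel a distance $O(\sqrt{T\varepsilon})$. A bound $T=O(\varepsilon^{\gamma-1})$ with some $\gamma>0$ thus gives finite length, by summation over dyadic values of $\varepsilon$. Most of the paper is devoted to this bound.

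## 3 Linearised Bregman iteration with a rough regulariser

As in [3], $\Gamma_0$ denotes the proper, lower semi-continuous, convex functions on $\mathbb R^n$. The class $\Psi_L$ consists of the functions that are bounded below and have bounded sublevel sets and an $L$-Lipschitz gradient. Given $E\in\Psi_L$, $R\in\Gamma_0$ and $q^0\in\partial R(u^0)$, the iteration is

$$q^{k+1}=q^k-\nabla E(u^k)-\frac{u^{k+1}-u^k}{\tau^k},\qquad q^{k+1}\in\partial R(u^{k+1}).\tag{3.1}$$

These relations determine $u^{k+1}=(I+\tau^k\partial R)^{-1}(u^k+\tau^k(q^k-\nabla E(u^k)))$. We keep the stepsize condition of [3],

$$0<\tau^{\min}\le\tau^k\le\frac2{L+2\rho_1},\qquad\rho_1>0,\tag{3.2}$$

and write $\delta_k=\|u^{k+1}-u^k\|$. Monotonicity of $\partial R$ gives $\langle\nabla E(u^k),u^{k+1}-u^k\rangle\le-\delta_k^2/\tau^k$. By $L$-smoothness,

$$E(u^{k+1})+\rho_1\delta_k^2\le E(u^k).\tag{3.3}$$

We call $E$ *tame* if its restrictions to balls are definable in one polynomially bounded o-minimal structure. Semi-algebraic, real-analytic and continuous subanalytic functions are tame.

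Until the end of Section 4, fix a tame $E\in\Psi_L$, a closed convex polyhedron $P$ (possibly $\mathbb R^n$) and a level $E_0\ge\min_PE$. Let $Q$ be the intersection of $P$ with a closed cube containing $\{E\le E_0\}$.

**Definition 3.1.** Let $\beta\in(0,1)$ and $H>0$. A *$(\beta,H)$-run* is a sequence satisfying (3.1), (3.2) and $E(u^0)\le E_0$, for some $R\in\Gamma_0$ with $\operatorname{dom}R=P$ and

$$|R(x)-R(y)|\le H\|x-y\|^\beta\qquad(x,y\in Q).\tag{3.4}$$

By (3.3), the primal iterates stay in $Q$. The dual iterates may be unbounded, so we truncate them.

**Lemma 3.2 (Truncated subgradients).** There are unit vectors $n_1,\dots,n_N$, Lipschitz functions $\mu_i\ge0$ with $q=\sum_i\mu_i(q)n_i$ for all $q\in\mathbb R^n$, and a constant $C_Q\ge1$, all depending only on $Q$, with the following property. Put

$$s_i(x)=\max_{y\in Q}\langle n_i,y-x\rangle .$$

Let $R$ satisfy (3.4), and let $u\in Q$, $q\in\partial R(u)$, $M>0$ and $H'=C_QH$.

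(a) If $\mu_i(q)\ge M/2$, then $s_i(u)\le(2H'/M)^{1/(1-\beta)}$.

(b) The vector $\tilde q=\sum_i\min\{\mu_i(q),M\}n_i$ satisfies

$$R(y)\ge R(u)+\langle\tilde q,y-u\rangle-H'(H'/M)^{\beta/(1-\beta)}\qquad(y\in Q).$$

*Proof.* Intersect the normal fan of $Q$ with the orthants and triangulate. This gives a complete simplicial fan, and the support function of $Q$ is linear on each of its cones. Let the $n_i$ generate its rays, and let $\mu_i(q)$ be the coefficients of $q$ in a cone containing it. These functions are continuous and piecewise linear, hence Lipschitz.

Let $I=\{i:\mu_i(q)>0\}$. All $s_i$ with $i\in I$ vanish at a maximiser of $\langle q,\cdot\rangle$ over $Q$. So for $y\in Q$ and $I'\subset I$, the linear system

$$y'\in Q,\qquad s_i(y')\le s_i(y)\ \ (i\in I),\qquad s_i(y')=0\ \ (i\in I')$$

is feasible. Hoffman's theorem [11] bounds the distance to the solutions of a feasible linear system by the residual times a constant depending only on the matrix. Hence there is a solution with $\|y'-y\|\le C_Q\Sigma$, where $\Sigma=\sum_{i\in I'}s_i(y)$.

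Take $y=u$ and $I'=\{i\}$. Then

$$\mu_i(q)s_i(u)\le\langle q,y'-u\rangle\le R(y')-R(u)\le H's_i(u)^\beta,$$

which proves (a).

For (b), take $I'=\{i:\mu_i(q)>M\}$. Then $\langle q,y'-u\rangle\ge\langle\tilde q,y-u\rangle+M\Sigma$, and so

$$R(y)\ge R(y')-H'\Sigma^\beta\ge R(u)+\langle\tilde q,y-u\rangle+M\Sigma-H'\Sigma^\beta.$$

The difference $M\Sigma-H'\Sigma^\beta$ is negative only if $\Sigma<(H'/M)^{1/(1-\beta)}$, which gives (b). ∎

## 4 A global convergence result

We first prove an abstract inequality and then apply it to the iterates. A *germ* is a definable function of $\varepsilon$, considered for small $\varepsilon>0$. We write $\dot f=\varepsilon f'(\varepsilon)$, and $v(f)$ for the exponent in $f\sim a\varepsilon^{v(f)}$, $a\neq0$. By Lemma A.1(a), for germs $f$ and $c>0$,

$$f=O(c)\quad\Longrightarrow\quad\dot f=v(c)f+o(c).\tag{4.1}$$

In particular, $\dot f\to0$ for every bounded germ.

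### 4.1 An inequality for cyclically monotone chains

Fix a closed ball $\mathbb B\subset\mathbb R^n$ of radius $b_0$ about the origin. For $\varepsilon\in(0,1)$, a *record* is a tuple

$$(x,g,h,t,c)\in\mathbb B\times\mathbb R^n\times\mathbb R^3,\qquad\|g\|\le1,\quad|h|\le c,\quad c\ge\varepsilon.$$

A record will summarise a stretch of the iteration. Its *position* is $x$ and its length is $c$. Up to a common scaling, $g$ is the decrement of the dual variable, $h$ is the first moment of the decrements about $x$, and $t$ is the accumulated energy above a reference level.

A *chain* with *defects* $\omega_k\ge0$ is a finite sequence of records, indexed from $1$, such that for all $k$ and all $i\le j$,

$$\|x_{k+1}-x_k\|\le c_k,\qquad\Big\|\sum_{k=i}^jg_k\Big\|\le1,\qquad\sum_{k=i}^j\big(h_k+\langle g_k,x_k-x_i\rangle\big)\le\omega_i.\tag{4.2}$$

The last condition is an approximate form of cyclic monotonicity [19, Section 24]. By summation by parts, any vectors $Y_k$ satisfy

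$$\Big|\sum_{k=i}^j\langle g_k,Y_k\rangle\Big|\le\|Y_i\|+\sum_{k=i}^{j-1}\|Y_{k+1}-Y_k\|.\tag{4.3}$$

**Definition 4.1.** An *admissible system* is a definable family $\mathcal A_{\kappa,\varepsilon}$ of sets of records, with lengths at most a definable function $\bar c(\kappa)$, such that for each fixed parameter $\kappa$ and each germ of records in $\mathcal A_{\kappa,\varepsilon}$:

* (A1) $t-\langle g,\dot x\rangle=O(c)$;
* (A2) $t\le\langle g,\dot x\rangle+\lambda h+o(c)$ for every $\lambda\in[0,v(c)]$.

Note that $v(c)\in[0,1]$, because $\varepsilon\le c\le\bar c(\kappa)$. We will merge consecutive records according to the following lemma.

**Lemma 4.2 (Partition).** Let $c_1,\dots,c_p>0$, $r_1,\dots,r_p\ge0$ and $K\ge2$. The set $\{1,\dots,p\}$ can be split into consecutive blocks $B_1,B_2,\dots$, with first indices $i(B)$, such that

$$\sum_{j\in B}c_j\le K^2r_k\quad\text{for all }k\in B\setminus\{i(B)\},\qquad\sum_{B\ne B_1}r_{i(B)}\le\frac3K\sum_{k=1}^pc_k.$$

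*Proof.* Put $a_k=\sum_{j<k}c_j$, and mark $1$ and $p+1$. Go through $2,\dots,p$ in order of non-decreasing $r_k$. Mark $k$ if $|a_k-a_i|\ge Kr_k$ for every $i$ marked so far. If $k\in\{2,\dots,p\}$ is marked and $j$ is the next larger mark, then $a_j-a_k\ge Kr_k$. So these $r_k$ sum to at most $K^{-1}\sum c_k$.

Let $i<j$ be consecutive marks and $\Delta=a_j-a_i$. Every $k$ strictly between them satisfies

$$\min\{a_k-a_i,\;a_j-a_k\}<Kr_k.$$

Call $k$ *left* if the first term attains the minimum, and *right* otherwise. For each $l\ge1$, consider those $k$ with $r_k\le\Delta K^{-l-1}$. Cut at the last left one and at the first right one, if they exist. The values $r_k$ at these cuts sum to at most $2\Delta\sum_{l\ge1}K^{-l-1}\le2\Delta/K$. Starting the blocks at the marks and cuts gives the second inequality.

Suppose $i<k<j$ and $k$ starts no block. Let $l\ge0$ be minimal with $r_k>\Delta K^{-l-2}$. It suffices to show that the block of $k$ has length at most $\Delta K^{-l}$. This is clear if $l=0$. If $l\ge1$ and $k$ is left, the left cut $k'$ of stage $l$ satisfies $k'>k$ and $a_{k'}-a_i<Kr_{k'}\le\Delta K^{-l}$. If $k$ is right, the right cut satisfies $k'<k$ and $a_j-a_{k'}<\Delta K^{-l}$. ∎

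**Proposition 4.3 (Chain inequality).** For every admissible system there are a constant $A\ge0$ and a definable function $\iota(\kappa,\varepsilon)\in[0,\infty]$, tending to $0$ as $\varepsilon\to0$ for each $\kappa$, such that every chain in $\mathcal A_{\kappa,\varepsilon}$ satisfies

$$\sum_kt_k\le\iota(\kappa,\varepsilon)\Big(1+\sum_kc_k\Big)+A\sum_{k\ge2}\omega_k.$$

*Proof.* Say that a system has *type* $(d,m)$ if its positions lie in

$$\{0\}\cup Z\cup\Gamma^1\cup\dots\cup\Gamma^m\subset\mathbb B.$$

Here $Z$ is a definable family of sets of dimension less than $d$, and the $\Gamma^j$ are $d$-sheets, that is, families of graphs of bounded slope (see (F2) in the appendix). All these families are indexed by $(\kappa,\varepsilon)$.

Every system has type $(n+1,0)$. By (F2), type $(d+1,0)$ implies type $(d,m)$ for some $m$. For type $(0,0)$ all positions are $0$. In that case (A2) with $\lambda=0$ and Lemma A.1(b) show that $A=0$ and $\iota=\sup(t/c)^+$ work.

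It remains to deduce type $(d,m)$ from type $(d,m-1)$. We do so by merging records and moving their positions off $\Gamma=\Gamma^1$. All constructions are definable in $\kappa$, which we suppress.

*Step 1: Geometry of the sheet.* Write $\Gamma=\{\Phi(\xi,\varepsilon):\xi\in\Omega_\varepsilon\}$, where $\pi\Phi(\xi,\varepsilon)=\xi$ for a coordinate projection $\pi$, and $\|D\Phi\|\le n$. The symbols $D$ and $\partial_i$ refer to $\xi$. Define

$$w_i(\xi,\varepsilon)=\sup\frac{|\langle g,\partial_i\Phi(\xi,\varepsilon)\rangle|}{c}\in[0,n/\varepsilon].$$

The supremum is over the records of $\mathcal A$ at position $\Phi(\xi,\varepsilon)$, and is $0$ if there are none.

Let $\Omega^\circ$ be the set of $(\xi,\varepsilon)$ that have a neighbourhood on which:

* $\Phi$ is defined and $C^3$, and the $w_i$ are $C^1$;
* all $\partial_iw_i$, and all components of $\partial_i\partial_j\Phi$ and $\partial_i^2\partial_j\Phi$, have constant sign.

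By (F1), $\dim(\Omega_\varepsilon\setminus\Omega^\circ_\varepsilon)<d$ for $\varepsilon$ below a positive definable threshold. For all other $\varepsilon$ we put $\iota=\infty$ and let the system constructed below be empty.

Let $\Gamma^\circ=\Phi(\Omega_\varepsilon^\circ,\varepsilon)$, and let $S$ be the closure of

$$\{0\}\cup Z\cup\Gamma^2\cup\dots\cup\Gamma^m\cup(\overline\Gamma\setminus\Gamma^\circ).$$

A system with positions in $S$ has type $(d,m-1)$. Put $r(x)=\operatorname{dist}(x,S)$, so that $r\le b_0$ on $\mathbb B$. Positions of $\mathcal A$ with $r>0$ lie in $\Gamma^\circ$.

Let $x\in\Gamma^\circ$ with $r(x)>0$. Then the open ball of radius $r(x)/n$ about $\pi x$ lies in $\Omega_\varepsilon^\circ$. Otherwise, lifting a segment up to its first exit would give a point of $\overline\Gamma\setminus\Gamma^\circ$ at distance less than $r(x)$ from $x$.

Along the $i$-th diameter of this ball, each component of $\partial_i\partial_j\Phi$ is monotone and of constant sign. On one half of the diameter its modulus is therefore at least its modulus at the centre. Integrating over that half and using $\|D\Phi\|\le n$ gives

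$$\|\partial_i\partial_j\Phi(\pi x,\varepsilon)\|\le C_n/r(x).\tag{4.4}$$

*Step 2: Tangential components are small.* We claim that every germ $x\in\Gamma^\circ$ with $r(x)>0$ satisfies

$$w_i(\pi x,\varepsilon)=O(1/r(x)).\tag{4.5}$$

Suppose not. Then $w=w_i(\pi x,\varepsilon)$ and $r=r(x)$ satisfy $v(r)<v(1/w)$. Let $e_i$ be the $i$-th unit vector. By monotonicity, for one choice of sign we have $w_i(\pi x\pm\sigma e_i,\varepsilon)\ge w$ for all $0<\sigma<r/n$.

At $y(\sigma,\varepsilon)=\Phi(\pi x(\varepsilon)\pm\sigma e_i,\varepsilon)$, choose definably a record with $|\langle g,\partial_\sigma y\rangle|\ge wc/2$, and set

$$f(\sigma,\varepsilon)=\frac{t-\langle g,\varepsilon\partial_\varepsilon y\rangle}{\sigma\langle g,\partial_\sigma y\rangle}.$$

For rational $\lambda\in(v(r),v(1/w))$, apply (A1) along $\sigma=\varepsilon^\lambda$. There $\dot y=\varepsilon\partial_\varepsilon y+\lambda\sigma\partial_\sigma y$, so

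$$f(\varepsilon^\lambda,\varepsilon)=\lambda+O\big(1/(w\varepsilon^\lambda)\big)\to\lambda.$$

This contradicts Lemma A.1(c) and proves (4.5).

*Step 3: Certificates.* We now express the consequences of admissibility by a definable condition. Let $K\ge2$, $z\in\mathbb B$, $c\ge\varepsilon$, $V\in\mathbb R^n$ and $\lambda\in[0,1]$. For $y\in\Gamma^\circ$ put

$$X(y)=\varepsilon\partial_\varepsilon\Phi+D\Phi\,\pi\big(V+\lambda(y-z)\big),\qquad Y(y)=X(y)-V-\lambda(y-z),$$

with derivatives evaluated at $(\pi y,\varepsilon)$. Let

$$W=\{y\in\Gamma^\circ:\|y-z\|\le c\le5K^2r(y)\}.$$

For $\eta,b>0$, call $(V,\lambda,\eta,b)$ a *certificate at* $(z,c)$ if the following three conditions hold.

(i) On $W$, the map $Y$ is $\eta$-Lipschitz and $\|Y\|\le\eta c$.

(ii) Every record $(y,g',h',t',c')$ of $\mathcal A$ with $c'\le c$ and $y\in W$ satisfies
$$-bc'\le t'-\langle g',X(y)\rangle-\lambda h'\le\eta c'.$$

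(iii) Every record $(y,g',h',t',c')$ of $\mathcal A$ with $c'\le c$ and $\|y-z\|\le c$ satisfies
$$-bc\le t'-\langle g',V+\lambda(y-z)\rangle-\lambda h'\le\eta c.$$

**Claim.** Fix $K$ and bounded germs $z\in\mathbb B$ and $c\ge\varepsilon$. There is $b$ such that, for each $\eta>0$, the tuple $(\dot z,v(c),\eta,b)$ is a certificate at $(z,c)$ for all small $\varepsilon$.

Put $V=\dot z$ and $\lambda=v(c)$. By Lemma A.1(b), it suffices to prove the required estimates along germs. A germ with $y-z=O(c)$ satisfies $\dot y=V+\lambda(y-z)+o(c)$, by (4.1). Also, $c'\le c$ implies $\lambda\le v(c')$. So (A1) and (A2) give (iii).

Now let $y$ be a germ in the larger set

$$W^+=\{y\in\Gamma^\circ:\|y-z\|\le2c,\ c\le10K^2r(y)\}.$$

Put $\zeta=\pi(V+\lambda(y-z)-\dot y)$, so that $\zeta=o(c)$ and hence $\zeta=o(r(y))$. The chain rule gives $X(y)=\dot y+D\Phi\,\zeta$. Thus $Y(y)=o(c)$. By (4.5), every germ of records at $y$ has $\langle g',D\Phi\,\zeta\rangle=o(c')$. Together with (A1) and (A2), this gives (ii).

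Differentiating $Y\circ\Phi$ in $\xi_j$, the two terms $\lambda\partial_j\Phi$ cancel, and we obtain

$$\partial_j(Y\circ\Phi)(\pi y)=\varepsilon\frac{d}{d\varepsilon}\Big[\partial_j\Phi(\pi y(\varepsilon),\varepsilon)\Big]+D\partial_j\Phi\,\zeta.$$

The first term tends to $0$ because the germ in brackets is bounded. The second tends to $0$ by (4.4). So $Y=o(c)$ and $D(Y\circ\Phi)=o(1)$ uniformly on $W^+$.

Let $y_1,y_2\in W$. If $\|y_1-y_2\|\le c/(10nK^2)$, then by Step 1 the segment from $\pi y_1$ to $\pi y_2$ lifts to a path in $W^+$, and we use the derivative bound. Otherwise we use $Y=o(c)$. In both cases $\|Y(y_1)-Y(y_2)\|\le o(1)\|y_1-y_2\|$, uniformly. This proves (i) and the claim.

*Step 4: A new system.* Define $\mathcal A'$, with parameter $(\kappa,K)$, as follows. It consists of the records $(z,g,h,t,c)$ with $z\in S$ and $c\le2\bar c+5K^2b_0$ for which the number

$$\hat t=t+h^+\mathbf 1_{\{c\le1/K\}}$$

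satisfies

$$-2(b+\eta)c\le\hat t-\langle g,V\rangle-\lambda h\le4\eta c\tag{4.6}$$

for every certificate at $(z,c)$. This family is definable, jointly in $(\kappa,K,\varepsilon)$.

Fix $(\kappa,K)$ and a germ of records in $\mathcal A'$. The claim and $|h|\le c$ give (A1). The claim also gives

$$\hat t\le\langle g,\dot z\rangle+v(c)h+o(c).$$

If $v(c)=0$, then (A2) follows from $t\le\hat t$. If $v(c)>0$, then eventually $t=\hat t-h^+$, and $v(c)h-h^+\le\lambda h$ for all $\lambda\in[0,v(c)]$. So $\mathcal A'$ is admissible of type $(d,m-1)$. Let $A'$ and $\iota'(\kappa,K,\varepsilon)$ be given by the induction hypothesis.

*Step 5: Merging a chain.* Take a chain in $\mathcal A$, put $\Lambda=\sum c_k$, and apply Lemma 4.2 with $r_k=r(x_k)$. For a block $B$ with first index $i$, let $z_B\in S$ be a nearest point to $x_i$. With sums over $k\in B$, set

$$g_B=\sum g_k,\qquad h_B=\sum\big(h_k+\langle g_k,x_k-z_B\rangle\big),\qquad c_B=2\sum c_k+2r_i,$$

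$$t_B=\sum t_k-h_B^+\mathbf 1_{\{c_B\le1/K\}},\qquad\omega_B=\omega_i+r_i.$$

By (4.3), $|h_B|\le c_B$. Since $r$ is $1$-Lipschitz, the position of the next block is within $c_B$ of $z_B$. For consecutive blocks from $B$ to $B'$, with last index $j$,

$$\sum_{B''=B}^{B'}\big(h_{B''}+\langle g_{B''},z_{B''}-z_B\rangle\big)=\sum_{k=i}^j\big(h_k+\langle g_k,x_k-z_B\rangle\big)\le\omega_i+r_i.$$

So the merged records form a chain with defects $\omega_B$. In particular, $h_B\le\omega_B$.

We check that these records lie in $\mathcal A'$. For $k\in B\setminus\{i\}$, Lemma 4.2 gives

$$\|x_k-z_B\|\le c_B\le4\sum_{j\in B}c_j+2r_k\le5K^2r_k.$$

So $x_k$ lies in the set $W$ of $(z_B,c_B)$. The upper bound on $c_B$ follows too, and it is clear for singletons. Given a certificate, write

$$\sum_{k\in B}t_k-\langle g_B,V\rangle-\lambda h_B=\sum_{k\in B}\big(t_k-\langle g_k,V+\lambda(x_k-z_B)\rangle-\lambda h_k\big).$$

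Use (iii) for $k=i$ and (ii) for the other indices. What remains is $\sum_{k\ne i}\langle g_k,Y(x_k)\rangle$, whose modulus is at most $2\eta c_B$ by (i) and (4.3). This proves (4.6).

Finally, we have

$$\sum_Bc_B\le5\Lambda+2b_0,\qquad\sum_{B\ne B_1}\omega_B\le\sum_{k\ge2}\omega_k+\frac{3\Lambda}K,\qquad\sum_kt_k\le\sum_Bt_B+\frac1K+\sum_{B\ne B_1}\omega_B.$$

Applying the induction hypothesis to the merged chain, for every $K$, gives the assertion with

$$A=A'+1,\qquad\iota(\kappa,\varepsilon)=\inf_{K\ge2}\Big\{(5+2b_0)\,\iota'(\kappa,K,\varepsilon)+\frac{3A}K\Big\}.$$

This function is definable and tends to $0$ for each $\kappa$. ∎

### 4.2 Finite length and rates

**Lemma 4.4 (Number of iterates in an energy band).** There is $\gamma\in(0,1)$, depending only on $E$ and $Q$, such that the following holds with $\beta=3/(3+\gamma)$. Given $H$, $\tau^{\min}$, $\rho_1$ and $\ell\in\mathbb R$, there are $C_\ell,\varepsilon_\ell>0$ such that every $(\beta,H)$-run satisfies

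$$\#\{k\ge1:\varepsilon/2<|E(u^k)-\ell|\le\varepsilon\}\le C_\ell\,\varepsilon^{\gamma-1}\qquad(0<\varepsilon\le\varepsilon_\ell).$$

*Proof.* We first define a system that does not involve $R$. Choose $\mathbb B\supset Q$. Let $\mathcal A_{\ell,\varepsilon}$ consist of the records with

$$x\in Q,\qquad|E(x)-\ell|\le\varepsilon,\qquad h=-\varepsilon^2,\qquad c\le1+2\operatorname{diam}Q,$$

for which there are $\theta,\nu_1,\dots,\nu_N\in[-1,1]$ such that

$$t=\theta(E(x)-\ell),\qquad\Big\|g-\theta\nabla E(x)-\sum_i\nu_in_i\Big\|\le c,\qquad\nu_i=0\text{ unless }s_i(x)\le\varepsilon^2.$$

Along a germ of records, choose $\theta$ and the $\nu_i$ definably. By (4.1) we have $\dot x=o(1)$ and $\langle\nabla E(x),\dot x\rangle=E(x)-\ell+o(\varepsilon)$. Likewise $\langle n_i,\dot x\rangle=O(\varepsilon^2)$ whenever $\nu_i\ne0$. Hence $t-\langle g,\dot x\rangle=o(c)$. Since also $h=o(c)$, the system is admissible.

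Let $\iota$ be given by Proposition 4.3. By (F3), the non-zero germs $\iota(\ell,\cdot)$ have finitely many exponents, and these are all positive. So there is $\gamma\in(0,1)$ such that, for each $\ell$, we have $\iota(\ell,\varepsilon)\le\varepsilon^{2\gamma}$ for small $\varepsilon$.

Now consider a $(\beta,H)$-run. From here on, all constants and thresholds for $\varepsilon$ are independent of the run. Truncate the $q^k$ at $M=\varepsilon^{-\gamma}$. By the choice of $\beta$, both error terms in Lemma 3.2 are $O(\varepsilon^3)$, so they are at most $\varepsilon^2$ for small $\varepsilon$.

Take $T$ consecutive indices $k\ge1$ with $\varepsilon/2<E(u^k)-\ell\le\varepsilon$. With $\theta=1/(2NM)$, define

$$x_k=u^k,\quad g_k=\theta(\tilde q^{k-1}-\tilde q^k),\quad h_k=-\varepsilon^2,\quad t_k=\theta(E(u^k)-\ell),\quad c_k=\varepsilon+\delta_{k-1}+\delta_k.$$

Sums of consecutive $g_k$ telescope and have norm at most $1$. Moreover, by Lemma 3.2(b),

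$$\sum_{k=i}^j\langle\tilde q^{k-1}-\tilde q^k,u^k-u^i\rangle=\sum_{k=i}^{j-1}\langle\tilde q^k,u^{k+1}-u^k\rangle+\langle\tilde q^j,u^i-u^j\rangle\le(j-i+1)\varepsilon^2.$$

So these records form a chain with zero defects.

They belong to $\mathcal A_{\ell,\varepsilon}$ for small $\varepsilon$. Indeed, $g_k=\theta(q^{k-1}-q^k)+\sum_i\nu_in_i$, where

$$\nu_i=\theta\big[(\mu_i(q^k)-M)^+-(\mu_i(q^{k-1})-M)^+\big],$$

and (3.1) gives

$$\|q^{k-1}-q^k-\nabla E(u^k)\|\le(L+1/\tau^{\min})\,\delta_{k-1}.$$

Multiplied by $\theta$, the right-hand side is at most $c_k$. The increments of $\mu_i(q^k)$ are bounded by a constant, so $|\nu_i|\le1$. For the same reason, $\nu_i\ne0$ forces $\mu_i(q^k)\ge M/2$, and then $s_i(u^k)\le\varepsilon^2$ by Lemma 3.2(a).

By (3.3) and the Cauchy–Schwarz inequality,

$$\sum c_k\le T\varepsilon+2\operatorname{diam}Q+2\sqrt{T\varepsilon/\rho_1}.$$

Since $\sum t_k\ge\theta T\varepsilon/2$, Proposition 4.3 yields $T\varepsilon\le C\varepsilon^\gamma(1+T\varepsilon)$. For small $\varepsilon$ this gives $T\le2C\varepsilon^{\gamma-1}$.

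For the band below $\ell$, list the indices in decreasing order and use $g_k=\theta(\tilde q^{k+1}-\tilde q^k)$ and $t_k=-\theta(E(u^k)-\ell)$. Since $\|q^{k+1}-q^k+\nabla E(u^k)\|\le\delta_k/\tau^{\min}$, these records lie in $\mathcal A_{\ell,\varepsilon}$ with coefficient $-\theta$, and the same argument applies. The energy is monotone, so the indices in each band are consecutive, and the lemma follows. ∎

**Theorem 4.5 (Uniform finite length and rates).** Let $E\in\Psi_L$ be tame, let $P$ be a polyhedron, and let $E_0\ge\min_PE$. There are $\alpha>0$ and $\beta\in(0,1)$, depending only on $E$, $P$ and $E_0$, with the following properties.

(a) For all $H,\tau^{\min},\rho_1>0$ there is a constant $C$ such that every $(\beta,H)$-run satisfies

$$\sum_{k=0}^\infty\|u^{k+1}-u^k\|\le C.$$

(b) Every such run converges to a critical point $\bar u$ of $E+\chi_P$, that is, $\langle\nabla E(\bar u),y-\bar u\rangle\ge0$ for all $y\in P$.

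(c) With constants that may depend on the run,

$$E(u^k)-E(\bar u)=O(k^{-1-2\alpha}),\qquad\|u^k-\bar u\|=O(k^{-\alpha}).$$

*Proof.* Take $\gamma$ and $\beta$ from Lemma 4.4, and put $\alpha=\gamma/(2-2\gamma)$.

(a) Fix $\ell$ and $\varepsilon\le\varepsilon_\ell$, and let $d_k=\max\{|E(u^k)-\ell|,|E(u^{k+1})-\ell|\}$. At most $2C_\ell\varepsilon^{\gamma-1}$ indices $k\ge1$ have $\varepsilon/2<d_k\le\varepsilon$. By (3.3), their $\delta_k^2$ sum to at most $2\varepsilon/\rho_1$, and $d_k=0$ implies $\delta_k=0$. Applying Cauchy–Schwarz at the scales $\varepsilon,\varepsilon/2,\varepsilon/4,\dots$ gives

$$\sum_{k\ge1:\ d_k\le\varepsilon}\delta_k\le C_\ell'\,\varepsilon^{\gamma/2}.\tag{4.7}$$

Cover $[\min_QE,E_0]$ by finitely many intervals $(\ell-\varepsilon_\ell,\ell+\varepsilon_\ell)$. Each step $k\ge1$ either stays in one of them, and is then counted in (4.7), or leaves one of them for good. There is at most one step of the second kind per interval. These steps and the step $k=0$ each have length at most $\operatorname{diam}Q$.

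(b) By (a), $u^k$ converges to some $\bar u\in Q$. Averaging (3.1) gives $q^k/k\to-\nabla E(\bar u)$. For $y\in P$ we have $\langle q^k,y-u^k\rangle\le R(y)-\min_QR$. Divide by $k$ and pass to the limit.

(c) Let $\ell=E(\bar u)$ and $\Delta_k=E(u^k)-\ell$. If some $\Delta_k$ vanishes, the primal iterates are constant from then on. Otherwise choose $k_0\ge1$ with $\Delta_{k_0}\le\varepsilon_\ell$. Summing Lemma 4.4 over the scales $2^{-j}\varepsilon_\ell\ge\Delta_k$ gives $k-k_0\le C\Delta_k^{\gamma-1}$. Thus $\Delta_k=O(k^{-1/(1-\gamma)})=O(k^{-1-2\alpha})$. By (4.7), $\|u^k-\bar u\|\le C_\ell'\Delta_k^{\gamma/2}=O(k^{-\alpha})$. ∎

**Corollary 4.6 (Convergence).** Let $E\in\Psi_L$ be tame. Let $R\in\Gamma_0$ have a polyhedral domain and be Hölder continuous of every order less than one on its bounded subsets. Then, from every initialisation, the iterates (3.1)–(3.2) have finite length and converge at a polynomial rate to a critical point of $E+\chi_{\operatorname{dom}R}$. This applies to

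$$R(u)=R_0(u)+\chi_P(u)+\sum_{i=1}^pa_i(u)\log a_i(u),$$

where $R_0:\mathbb R^n\to\mathbb R$ is any convex function, $P$ is a polyhedron, and the $a_i$ are affine and non-negative on $P$.

*Proof.* Apply Theorem 4.5 with $E_0=E(u^0)$. Finite convex functions are locally Lipschitz, and $s\log s$ is Hölder continuous of every order less than one on bounded subsets of $[0,\infty)$. ∎

**Remark 4.7.** Global $L$-smoothness and the upper stepsize bound enter only through (3.3) and the Lipschitz continuity of $\nabla E$ on $Q$. The theorem therefore also covers the coercive polynomial energies used in [3] for blind deconvolution and parallel MRI, whenever the stepsizes are bounded below and (3.3) holds.

## 5 Limitations: the Hölder exponent must depend on the energy

In Corollary 4.6, "every order less than one" cannot be replaced by any single such order. To show this we prescribe an orbit and then interpolate both $E$ and $R$. Convex interpolation is also the source of the counterexamples in [4].

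**Theorem 5.1 (Non-convergence).** For every $\beta\in(0,1)$ there are a semi-algebraic $E\in\Psi_1$ on $\mathbb R^9$, a polyhedral cone $P$, and $R\in\Gamma_0$ with $\operatorname{dom}R=P$, such that:

* $R$ is $\beta$-Hölder on bounded subsets of $P$;
* for $\tau^k\equiv1$ and a suitable initialisation, the limit points of $(u^k)$ form a circle.

*Proof.* The notation of this proof is independent of Section 4. We may assume $\beta=1-1/N$ with an integer $N\ge2$. Write points of $\mathbb R^9=\mathbb R\times\mathbb C^4$ as $v=(v_0,\dots,v_4)$. Let $c=12$ and $b=-23/2$. For $\sigma>0$ and unit complex numbers $x,a$, put $s=\sigma^N$ and

$$u=(s,\ x,\ sa,\ \sigma sa,\ sxa),\qquad q=\Big(-\frac{18}\sigma,\ x,\ sa-(c+\mathrm ib)a,\ \frac{\mathrm iba}\sigma,\ cxa\Big),\qquad p=u+q.$$

The points $u$ form a three-dimensional manifold $\mathcal M$.

*Step 1: The orbit.* We look for a map of the form

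$$\sigma_+=\frac\sigma{1+s^4Z},\qquad x_+=\xi x,\qquad a_+=\zeta a,\qquad\xi=\exp(\mathrm is^4X),\qquad\zeta=\exp(\mathrm is^3Y),$$

with real functions $X,Y,Z$ of $\sigma$, such that $G=p-p_+$ satisfies

$$\langle G,du\rangle=d\Big(\frac{23}{48N}s^4\Big)\quad\text{on }\mathcal M.\tag{5.1}$$

The numbers $\Pi_j=-G_j\overline{u_j}$ do not depend on $x$ or $a$:

$$\begin{aligned}
\Pi_0&=s(s_+-s)-18s^5Z/\sigma,\\
\Pi_1&=2(\xi-1),\\
\Pi_2&=2s(s_+\zeta-s)-(c+\mathrm ib)s(\zeta-1),\\
\Pi_3&=\sigma s(\sigma_+s_+\zeta-\sigma s)+\mathrm ibs\big((1+s^4Z)\zeta-1\big),\\
\Pi_4&=s(s_+\xi\zeta-s)+cs(\xi\zeta-1).
\end{aligned}$$

Let $\Pi=\Pi_2+\Pi_3+\Pi_4$. Testing (5.1) on the two rotations and on $\sigma\partial_\sigma$ shows that it is equivalent to

$$\operatorname{Im}(\Pi_1+\Pi_4)=0,\qquad\operatorname{Im}\Pi=0,\qquad\operatorname{Re}(N\Pi_0+N\Pi+\Pi_3)=-\tfrac{23}{12}s^4.\tag{5.2}$$

The second summands of $\Pi_2,\Pi_3,\Pi_4$ add up to $s\zeta(\mathrm ibs^4Z+c(\xi-1))$. Hence all $s^{-4}\Pi_j$ and $s^{-5}\Pi$ are analytic in $(\sigma,X,Y,Z)$ across $\sigma=0$. At $\sigma=0$,

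$$s^{-4}(\Pi_0,\Pi_1,\Pi_3,\Pi_4)=(0,\ 2\mathrm iX,\ -bY,\ \mathrm icY),\qquad s^{-5}\Pi=\mathrm i(cX+3Y+bZ).$$

After division by $s^4$, $s^5$ and $s^4$ respectively, (5.2) reduces at $\sigma=0$ to

$$2X+cY=0,\qquad cX+3Y+bZ=0,\qquad bY=\tfrac{23}{12}.$$

This linear system is non-singular, with solution $(1,-1/6,1)$. The implicit function theorem gives analytic solutions $X,Y,Z$ of (5.2) for small $\sigma$.

The functions $\xi,\zeta,Z$ are semi-algebraic for small $\sigma>0$. Indeed, (5.2) is semi-algebraic in $(\sigma,\xi,\zeta,Z)$, and they form a continuous branch of its isolated solutions.

Iterate the map from a small $\sigma_0$, obtaining $(\sigma_k,x_k,a_k)$ and $(u^k,q^k)$. Then $\sigma_k\downarrow0$. Each increment of $\arg x_k$ is $1+O(\sigma_0)$ times the increment of $-\log\sigma_k$. So $\arg x_k\to\infty$ with increments tending to zero, and the limit points of $u^k$ are exactly the points $(0,x,0,0,0)$ with $|x|=1$.

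*Step 2: The energy.* To $v$ with $v_0>0$ and $v_1v_2\ne0$ assign

$$(\sigma,x,a)=(v_0^{1/N},\ v_1/|v_1|,\ v_2/|v_2|).$$

The resulting map $v\mapsto u$ is a retraction onto $\mathcal M$. Let $\phi$ be a semi-algebraic $C^2$ function equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. For small $s_*>0$, set

$$E_1(v)=\phi\Big(\frac{\|v-u\|}s\Big)\,\phi\Big(\frac s{s_*}\Big)\Big[\frac{23}{48N}s^4+\langle G,v-u\rangle\Big],$$

and set $E_1=0$ where this is undefined. By (5.1), $\nabla E_1=G$ on $\mathcal M\cap\{s<s_*/4\}$.

Each $G_j=-\Pi_j/\overline{u_j}$ is a monomial in $x,a$ times an analytic function of $\sigma$ of size $O(s^2)$. On the support of $E_1$ we have $\|v-u\|\le s/2$, hence $|v_2|\ge s/2$, and each differentiation costs a factor $O(1/s)$. So the derivatives of $E_1$ of order $j\le2$ are $O(s^{3-j})$, uniformly in $s_*$.

Thus $E_1$ is a compactly supported, semi-algebraic $C^2$ function with Hessian $O(s_*)$. Fix $s_*$ so small that

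$$E=E_1+\tfrac14\big((\|v\|-2)^+\big)^2$$

belongs to $\Psi_1$. For small $\sigma_0$ we have $\nabla E(u^k)=p^k-p^{k+1}$, which is the equation in (3.1) with $\tau^k=1$.

*Step 3: The regulariser.* Let

$$R_1(v)=\tfrac12(|v_1|^2+|v_2|^2)-\tfrac{18}\beta v_0^\beta,\qquad\ell_k(v)=R_1(u^k)+\langle q^k,v-u^k\rangle.$$

We claim that $\ell_k(u^j)\le R_1(u^j)$ for all $j,k$ if $\sigma_0$ is small. Put $y_k=s_ka_k$ and

$$m=c\Big(\frac{x_j}{x_k}-1\Big)-\mathrm ib\Big(\frac{\sigma_j}{\sigma_k}-1\Big),\qquad\psi(r)=r-1-\frac{r^\beta-1}\beta\ge0.$$

By direct substitution, the claim reads

$$\operatorname{Re}(\overline{a_k}\,y_j\,m)\le\tfrac12|x_j-x_k|^2+\tfrac12|y_j-y_k|^2+18s_k^\beta\,\psi(s_j/s_k).\tag{5.3}$$

Let $t=\log(\sigma_k/\sigma_j)$. Since $b+c=1/2$, for $|t|\le1$ we have

$$m=\tfrac{\mathrm i}2t+O(\sigma_0|t|+t^2),\qquad|x_j-x_k|=|t|+O(\sigma_0|t|+t^2).$$

So there is $\eta>0$ such that $|m|\le|x_j-x_k|$ whenever $|t|\le\eta$ and $\sigma_0\le\eta$. Moreover, $\overline{a_k}y_k=s_k$ and $\operatorname{Re}m\le0$, so the left side of (5.3) is at most $|y_j-y_k|\,|m|$. This proves (5.3) for $|t|\le\eta$.

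For $|t|>\eta$, note that $\psi(r)/r$ has a positive lower bound on $\{|\log r|\ge N\eta\}$. The right side of (5.3) is therefore at least $c_\eta s_j/\sigma_k$, with $c_\eta>0$. The left side is at most $s_j|m|\le C\sigma_0s_j/\sigma_k$. Decreasing $\sigma_0$ proves the claim.

Let $P=\{v:|\operatorname{Re}v_3|\le v_0,\ |\operatorname{Im}v_3|\le v_0\}$, which contains the orbit. Since $|c+\mathrm ib|\le17$ and $\sqrt2|b|\le17$,

$$\ell_k(v)\le\tfrac12(|v_1|^2+|v_2|^2)+17|v_2|-v_0/\sigma_k\qquad(v\in P).\tag{5.4}$$

Define $R=+\infty$ outside $P$, and on $P$ put

$$R=\max\Big\{R_0,\ \sup_k\ell_k\Big\},\qquad R_0(v)=\tfrac12(|v_1|^2+|v_2|^2)+17|v_2|-53v_0^\beta.$$

Then $R\in\Gamma_0$, and $\operatorname{dom}R=P$ by (5.4). Since $\beta\ge1/2$, we have $R_0(u^k)\le R_1(u^k)$. With the claim, this gives $R(u^k)=\ell_k(u^k)$, and so $q^k\in\partial R(u^k)$. Hence $(u^k,q^k)$ is generated by (3.1).

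It remains to prove Hölder continuity. If $v\in P$, $v_0\ge r>0$ and $\ell_k(v)\ge R_0(v)$, then (5.4) gives $1/\sigma_k\le53r^{\beta-1}$. Also $\|q^k\|=O(1/\sigma_k)$. So within any fixed ball, $R$ is $O(r^{\beta-1})$-Lipschitz on $P\cap\{v_0\ge r\}$ for $r\le1$.

Given two points of $P$ at distance $r\le1$, increase the coordinate $v_0$ of each by $r$. A function in $\Gamma_0$ is continuous along segments in its domain, so each of these moves changes $R$ by $O(\int_0^rt^{\beta-1}dt)=O(r^\beta)$. The values at the two new points differ by $O(r\cdot r^{\beta-1})$. Thus $R$ is $\beta$-Hölder on bounded subsets of $P$. ∎

**Remark 5.2.** In this example $\sigma_{k+1}^{-4N}-\sigma_k^{-4N}\to4N$, so $\|q^k\|=O(k^{1/(4N)})$. Non-convergence is therefore compatible with dual iterates that grow like an arbitrarily small power of $k$.

## 6 Conclusions & Outlook

For tame energies, convergence of the linearised Bregman iteration needs neither a KL surrogate nor bounded dual iterates. On a polyhedral domain, Hölder continuity of $R$ of every order below one gives finite length, a critical limit and a polynomial rate. No single order below one suffices for all energies.

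Three questions remain open here. The proof gives no explicit values for $\alpha$ and $\beta$, and we do not know the optimal ones for a given energy. Polynomial boundedness is used in (4.1) and (4.5), so general o-minimal structures are not covered. Finally, the results of [6] for separable kernels suggest that additional structure of $R$ can compensate for a small Hölder exponent, and it would be useful to know how much structure is needed.

## Appendix A Mathematical preliminaries

"Definable" refers to a fixed o-minimal structure on the real field, with real parameters allowed. The structure is *polynomially bounded*: every definable function of one variable is eventually bounded by a power. The semi-algebraic sets and the globally subanalytic sets are examples. We use three standard facts.

**(F1) Basic properties** [9, 10].

* Sets described by first-order formulas in definable data are definable. Definable families of non-empty sets have definable selections.
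* A definable function of one variable is piecewise monotone, with a uniformly bounded number of pieces in a definable family.
* Off a definable subset of dimension less than $d$, a definable function on a subset of $\mathbb R^d$ has open domain, is $C^3$, and has locally constant sign.
* A non-empty definable set satisfies $\dim(\overline S\setminus S)<\dim S$.
* Fibre dimension is definable. A definable subset of $\mathbb R^d\times\mathbb R$ of dimension at most $d$ has $d$-dimensional fibres over only finitely many points of $\mathbb R$.

**(F2) Sheets.** A *$d$-sheet* is a definable family of subsets of $\mathbb R^n$, each a $C^1$ graph over an open, possibly empty, subset of one fixed coordinate $d$-plane, with parametrisation $\Phi$ satisfying $\|D\Phi\|\le n$. Every definable family of sets of dimension at most $d$ is a union of finitely many $d$-sheets and a family of dimension less than $d$.

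To see this, pass to the $d$-dimensional $C^1$ locus and split it according to the largest Plücker coordinate of the tangent space. Cramer's rule bounds the slope over the corresponding plane. After discarding relative boundaries, the projection is a local diffeomorphism with uniformly finite fibres. Split again by lexicographic rank in these fibres, and discard relative boundaries once more.

**(F3) Uniform asymptotics** ([18]; see also [10, Section 4]). Every non-zero real germ satisfies $f\sim a\varepsilon^{v(f)}$ with $a\ne0$ and $v(f)\in\mathbb R$. Only finitely many exponents occur in a definable family of germs.

**Lemma A.1.**

(a) If $f$ and $c>0$ are germs with $f=O(c)$, then $\dot f=v(c)f+o(c)$.

(b) Let $f(a,\varepsilon)$ be definable on a definable family of sets $S_\varepsilon$. If $\limsup f(a(\varepsilon),\varepsilon)<\infty$ for every germ $a(\varepsilon)\in S_\varepsilon$, then $\limsup_{\varepsilon\to0}\sup_{S_\varepsilon}f<\infty$. The same holds with "$\le0$" in place of "$<\infty$".

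(c) No definable function $f$ satisfies $f(\varepsilon^\lambda,\varepsilon)\to\lambda$ for all rational $\lambda$ in a non-empty open interval.

*Proof.* (a) For a non-zero germ $g$, the ratio $\dot g/g$ has a limit in $[-\infty,\infty]$. By l'Hôpital's rule this limit equals $\lim\log|g|/\log\varepsilon=v(g)$. If $g$ is bounded, then $g\to0$ or $v(g)=0$, so $\dot g\to0$. Apply this to the components of $g=f/c$ in the identity $\dot f=(\dot c/c)f+c\dot g$.

(b) We may assume that $S_\varepsilon$ is non-empty for small $\varepsilon$. Choose $a(\varepsilon)$ definably with $f(a(\varepsilon),\varepsilon)\ge\min\{\sup_{S_\varepsilon}f-\varepsilon,\,1/\varepsilon\}$, and apply the hypothesis to this germ.

(c) Suppose $f$ is such a function, extended by zero outside its domain. The endpoints of the intervals of monotonicity of $f(\cdot,\varepsilon)$ form finitely many germs. Choose rationals $\lambda_1<\lambda_2$ in the given interval such that $[\lambda_1,\lambda_2]$ avoids their exponents. For small $\varepsilon$, the function $f(\cdot,\varepsilon)$ is then monotone on $[\varepsilon^{\lambda_2},\varepsilon^{\lambda_1}]$, and its endpoint values show that it is non-increasing.

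For real $\lambda\in(\lambda_1,\lambda_2)$, put

$$\sigma_\lambda(\varepsilon)=\inf\{\sigma\in[\varepsilon^{\lambda_2},\varepsilon^{\lambda_1}]:f(\sigma,\varepsilon)\le\lambda\}.$$

For rationals $\lambda_1<\lambda'<\lambda<\lambda''<\lambda_2$, we have $\varepsilon^{\lambda''}\le\sigma_\lambda\le\varepsilon^{\lambda'}$ for small $\varepsilon$. Thus $v(\sigma_\lambda)=\lambda$. The definable family $(\sigma_\lambda)$ has infinitely many exponents, contradicting (F3). ∎
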